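# Globally optimal solutions to a class of fractional optimization problems with optimal first-order complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a ratio $f/g$ of smooth convex functions over a closed convex set. Lin, Cai, Lai and Li proved that a proximal gradient algorithm converges to a global solution if the data are semi-algebraic, the ratio is level-bounded, and $f\le0$ at the initial point. We remove the first two hypotheses and require only that $f\le0$ at some unknown feasible point. We then give an accelerated algorithm whose iterates converge to a global solution, with objective error $O(1/N^2)$ after $N$ gradient evaluations. A prescribed accuracy is reached with a number of evaluations that matches a lower bound up to an absolute constant. Given only the Lipschitz constants, a third method attains the optimal error bound up to a factor $\log N$, uniformly over the whole class. No bounds on the values of $g$ over the feasible set are needed.

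**Keywords:** Fractional optimization · global optimum · accelerated proximal gradient algorithm · oracle complexity

**Mathematics Subject Classification:** 90C26 · 90C32 · 90C60

## 1 Introduction

A single-ratio fractional optimization problem has the form
$$
F^*:=\inf_{x\in\Omega}F(x),\qquad F(x):=\frac{f(x)}{g(x)}. \tag{1.1}
$$
Here $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $g>0$ on $\Omega$. We take $f$ and $g$ to be convex, with gradients that are Lipschitz continuous with constants $L_f$ and $L_g$. Sharpe ratio maximization is a typical instance.

Dinkelbach's method [8] reduces (1.1) to a sequence of parametric problems, each of which must be solved globally. Proximal methods avoid these subproblems. For convex denominators, Boţ and Csetnek [4], Zhang and Li [19], and Boţ, Dao and Li [5] proved convergence to critical points using the Kurdyka–Łojasiewicz (KL) property. Lin, Cai, Lai and Li [13] showed that the limit of their proximal gradient algorithm (PGA) is globally optimal when $f(x^0)\le0$. Their rates are asymptotic and depend on a KL exponent. It remains to determine which hypotheses global optimality requires, and what it costs.

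We measure cost in *oracle calls*. One call returns $f,g,\nabla f,\nabla g$ at a point of $\Omega$. Projections and other computations with the returned data are taken to be exact and are not counted. For a global solution $x^*$, put
$$
L^*:=L_f+|F^*|L_g,\qquad \Gamma:=\frac{L^*\|x^0-x^*\|^2}{g(x^*)}. \tag{1.2}
$$
We make three contributions.

1. After a truncation that is inactive when $f(x^0)\le0$, PGA converges to a global solution from every initial point, provided that a solution exists and $F^*\le0$. No KL property or level-boundedness is used, and the step size range is at least twice that of [13] (Theorem 3.2).
2. An accelerated algorithm converges to a global solution with error $O(1/N^2)$. With restarts it reaches accuracy $\varepsilon$ within $40+140\sqrt{\Gamma/\varepsilon}$ calls, without knowing $\Gamma$ or a bound on $F^*$ (Theorem 3.4). This is optimal up to an absolute constant (Proposition 4.1).
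3. A method that receives neither a tolerance nor a scale parameter has error at most $C\,\Gamma\log(N+1)/N^2$ for all $N$, where $C$ is an absolute constant (Theorem 3.7).

Section 2 discusses the closest results. Section 3 develops and analyzes the algorithms. Section 4 treats the Sharpe ratio and gives lower bounds, and Section 5 concludes.

## 2 Related works

### 2.1 Dinkelbach's approach and level-set methods

Dinkelbach's method is Newton's method for the root of $\lambda\mapsto\min_\Omega(f+\lambda g)$. Chen, Zheng and Xia [6] accelerated it. Wang, Chen and Xia [18] determined the minimax rates of this root-finding problem when $g$ lies between two positive constants. These results count exact solutions of parametric problems, rather than gradient evaluations.

Level-set methods [1, 12, 16] combine a scalar search with inexact first-order solves. For convex constrained problems on bounded domains, Deng, Lan and Lin [7] obtain the order $\varepsilon^{-1/2}$, multiplied by either $\log(1/\varepsilon)$ or a factor depending on the slope of the value function. Our accelerated algorithm borrows from this literature the idea of testing levels with geometrically increasing accuracy. We add a termination rule that makes the iterates converge. In Section 3.4 we also share work between different levels.

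### 2.2 The quasar-convex approach

Where $F\le0$, the ratio is quasar-convex with parameter $\gamma_0=g(x^*)/\sup_\Omega g$. For quasar-convex objectives, Hinder, Sidford and Sohoni [10] and, under constraints, Martínez-Rubio [14] obtain the complexity $\widetilde O\big(\gamma_0^{-1}\sqrt{L_FD^2/\varepsilon}\big)$. Here $L_F$ is a Lipschitz constant of $\nabla F$, and $D$ bounds the initial distance or the diameter. Both $\gamma_0^{-1}$ and $L_F$ can be arbitrarily large while $\Gamma$ stays fixed. Neither appears in our bounds.

### 2.3 Lin, Cai, Lai and Li's approach

The PGA of [13], a special case of the method in [19], is
$$
x^{k+1}=P_\Omega\big(x^k-\alpha\nabla f(x^k)+\alpha F(x^k)\nabla g(x^k)\big), \tag{2.1}
$$
where $P_\Omega$ is the projection onto $\Omega$. The main theorem of [13] assumes that $f,g,\Omega$ are semi-algebraic and that every set $\{v\in\Omega:F(v)\le F(x)\}$, $x\in\Omega$, is bounded. It takes $0<\alpha<1/(L_f+|M|L_g)$ for some $M\le F^*$. The conclusion is that (2.1) converges to a critical point, which is globally optimal if $f(x^0)\le0$.

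The condition on $x^0$ cannot be dropped for (2.1) itself. For $\Omega=[-1,2]$, $f(x)=x$ and $g(x)=1+x^2$, the point $2$ is fixed, whereas the solution is $-1$.

## 3 Proximal gradient algorithms for fractional optimization problems

We use the following assumptions.

**Assumption 1.** The functions $f$ and $g$ are convex and differentiable on $\Omega$, and $g>0$ there. Their gradients are Lipschitz continuous on $\Omega$ with known constants $L_f,L_g\ge0$, not both zero.

**Assumption 2.** Some point of $\Omega$ satisfies $f\le0$, and $F^*>-\infty$.

Let $X^*$ be the possibly empty set of global solutions, and put $\lambda^*:=-F^*$. For $\lambda\ge0$ define
$$
\phi_\lambda:=f+\lambda g=(F+\lambda)g,\qquad L(\lambda):=L_f+\lambda L_g .
$$
Two facts are immediate.

**Fact 1.** $\phi_\lambda$ is convex on $\Omega$, and its gradient is $L(\lambda)$-Lipschitz continuous.

**Fact 2.** $\phi_\lambda(x)\le0$ if and only if $F(x)\le-\lambda$. In that case $\lambda\le\lambda^*$.

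The accelerated bounds are stated for
$$
\operatorname{err}(x):=\min\{F(x),0\}-F^* .
$$
This equals the usual gap $F(x)-F^*$ whenever $\operatorname{err}(x)<\lambda^*$. If $f(x^0)\le0$, it equals the usual gap at every output of our algorithms.

### 3.1 Development of the algorithms

The first algorithm prevents the coefficient of $g$ from becoming negative.

**Algorithm 1 (truncated PGA).** Choose $x^0\in\Omega$ and $\alpha>0$. For $k\ge0$ set
$$
\lambda_k=\max\{0,-F(x^k)\},\qquad x^{k+1}=P_\Omega\big(x^k-\alpha\nabla\phi_{\lambda_k}(x^k)\big).
$$

For acceleration we use Nesterov's method in a form that stays feasible [2, 17]. We record its standard one-step estimates.

**Lemma 3.1.** Let $x,z\in\Omega$, $\theta\in(0,1]$ and $y=(1-\theta)x+\theta z$. Let $\psi:\Omega\to\mathbb R$, and let $\ell:\mathbb R^n\to\mathbb R$ be convex with $\ell\le\psi\le\ell+\frac12\|\cdot-y\|^2$ on $\Omega$. Put
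$$
Q(v)=\ell(v)+\tfrac\theta2\|v-z\|^2,\qquad z^+=\operatorname*{argmin}_\Omega Q,\qquad m=Q(z^+).
$$
Then, for all $v\in\Omega$,
$$
\psi\big((1-\theta)x+\theta v\big)\le(1-\theta)\psi(x)+\theta Q(v), \tag{3.1}
$$
$$
\|v-z^+\|^2\le\|v-z\|^2+\tfrac2\theta\big(\psi(v)-m\big). \tag{3.2}
$$

*Proof.* We have $(1-\theta)x+\theta v-y=\theta(v-z)$. The upper bound on $\psi$, the convexity of $\ell$, and $\ell(x)\le\psi(x)$ give (3.1). Strong convexity gives $Q(v)\ge m+\frac\theta2\|v-z^+\|^2$, and (3.2) follows from $\ell(v)\le\psi(v)$. ∎

The next procedure tries to reach the value $-\lambda<0$ within $T$ calls. Its last step is shortened so that the output is no farther than the input from any solution.

**Algorithm 2 (Test$(\lambda,T,u)$).** Put $\psi=\phi_\lambda/L(\lambda)$, $x_0=z_0=u\in\Omega$ and $\Delta_0=0$. For $k=0,\dots,T-1$:

1. Set $\theta_k=2/(k+2)$ and $y_k=(1-\theta_k)x_k+\theta_kz_k$. Let $\ell_k$ be the linearization of $\psi$ at $y_k$, and let $Q_k=\ell_k+\frac{\theta_k}2\|\cdot-z_k\|^2$. Define
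$$
z_k(a)=P_\Omega\big(z_k-a\nabla\psi(y_k)\big),\qquad h_k(a)=(1-\theta_k)\Delta_k+\theta_kQ_k(z_k(a)).
$$
2. If $h_k(1/\theta_k)\le0$, the test *succeeds*. Take $a=0$ if $h_k(0)\le0$, and otherwise take a zero $a\in(0,1/\theta_k]$ of the continuous function $h_k$. Return $\hat u=(1-\theta_k)x_k+\theta_kz_k(a)$.
3. Otherwise set $z_{k+1}=z_k(1/\theta_k)$, $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$ and $\Delta_{k+1}=h_k(1/\theta_k)$.

If the loop ends without success, the test *fails*.

**Algorithm 3 (accelerated PGA, APGA).** Choose $x^0\in\Omega$ and any $\sigma>0$, and put $\lambda_0=0$. At stage $j=0,1,\dots$, let $s_j=\sigma4^{-j}$. Call an integer $i\ge1$ *successful* if Test$(\lambda_j+is_j,2^j,x^j)$ succeeds.

1. If $1$ is not successful, set $(\lambda_{j+1},x^{j+1})=(\lambda_j,x^j)$.
2. Otherwise try $i=2,4,8,\dots$ until the first failure. Bisect between the last success and this failure to find a successful $i$ such that $i+1$ is not successful. Set $\lambda_{j+1}=\lambda_j+is_j$, and let $x^{j+1}$ be the point returned for $i$.

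The bisection keeps one successful and one unsuccessful endpoint, so success need not be monotone in $i$. Each stage is finite by Fact 2.

### 3.2 Convergence analysis of truncated PGA

We replace the KL argument by a quasi-Fejér argument, of the kind used by Kiwiel and Murty [11] for quasiconvex steepest descent.

**Theorem 3.2.** Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by Algorithm 1 from any $x^0\in\Omega$, with $\alpha L^*<2$. Then $F(x^k)\to F^*$. If $X^*\neq\varnothing$, then $\{x^k\}$ converges to a point of $X^*$ and $F(x^k)-F^*=o(1/k)$. Otherwise $\|x^k\|\to\infty$.

*Proof.* Write $\phi_k=\phi_{\lambda_k}$ and $e_k=\phi_k(x^k)-\phi_k(x^{k+1})$. Since $0\le\lambda_k\le\lambda^*$, Fact 1 and the projection inequality give, for $v\in\Omega$,
$$
\|x^{k+1}-v\|^2\le\|x^k-v\|^2+2\alpha\big(\phi_k(v)-\phi_k(x^{k+1})\big)+(\alpha L^*-1)\|x^{k+1}-x^k\|^2 .
$$
Taking $v=x^k$ yields $(2-\alpha L^*)\|x^{k+1}-x^k\|^2\le2\alpha e_k$. Thus $e_k\ge0$, and with $\beta=2\alpha+2\alpha/(2-\alpha L^*)$,
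$$
\|x^{k+1}-v\|^2+2\alpha\big(\phi_k(x^k)-\phi_k(v)\big)\le\|x^k-v\|^2+\beta e_k. \tag{3.3}
$$

*Case 1: $f(x^k)\le0$ for some $k$.* Shift the indices so that this holds at $k=0$. If $f(x^k)\le0$, then $\phi_k(x^k)=0$ and $\phi_k(x^{k+1})=-e_k\le0$. By induction, $\lambda_k=-F(x^k)$ is nondecreasing, with a limit $\bar\lambda\le\lambda^*$, and
$$
e_k=(\lambda_{k+1}-\lambda_k)\,g(x^{k+1}).
$$
Suppose that $v\in\Omega$ satisfies $F(v)\le-\bar\lambda$. Then
$$
\phi_k(x^k)-\phi_k(v)=g(v)\big(F(x^k)-F(v)\big)\ge0 .
$$
Put $D_k=1+\|x^k-v\|^2$. As $\nabla g$ is Lipschitz continuous, $g(x^k)\le KD_k$ for some constant $K$. Hence (3.3) gives
$$
\big(1-\beta K(\lambda_{k+1}-\lambda_k)\big)D_{k+1}\le D_k .
$$
The increments of $\lambda_k$ are summable, so $\{D_k\}$ is bounded and $\sum e_k<\infty$. Summing (3.3) gives $\sum(F(x^k)-F(v))<\infty$, which forces $F(v)=-\bar\lambda$. No point therefore has $F<-\bar\lambda$. It follows that $\bar\lambda=\lambda^*$, and the preceding estimates apply to every $v\in X^*$.

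*Case 2: $f(x^k)>0$ for all $k$.* Now $\phi_k=f$ and $\sum e_k\le f(x^0)$. For each $v$ with $f(v)\le0$, (3.3) gives $\sum(f(x^k)-f(v))<\infty$, so $f(v)=0$. By Assumption 2, $F^*=0$ and $X^*\ne\varnothing$. Moreover, $\{f(x^k)\}$ is nonincreasing and summable.

In both cases every cluster point lies in $X^*$. If $X^*=\varnothing$, this gives $\|x^k\|\to\infty$. Otherwise (3.3) and $\sum e_k<\infty$ show that $\|x^k-v\|$ converges for each $v\in X^*$. A cluster point then exists, and taking it as $v$ proves convergence.

Finally, a nonnegative, nonincreasing, summable sequence is $o(1/k)$. Apply this to $F(x^k)-F^*$ in Case 1. In Case 2 apply it to $f(x^k)$, noting that $g(x^k)$ has a positive limit. ∎

When $f(x^0)\le0$, Algorithm 1 coincides with (2.1), and $L^*\le L_f+|M|L_g$. Theorem 3.2 thus contains the global optimality theorem of [13]. The constant $2$ is sharp: for $\Omega=\mathbb R$, $f(x)=x^2/2-1$, $g=1$ and $\alpha=2$, we have $x^{k+1}=-x^k$.

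### 3.3 Convergence analysis of APGA

We first describe the two outcomes of a test.

**Lemma 3.3.** Let Assumption 1 hold and let $\lambda>0$.

(i) If Test$(\lambda,T,u)$ returns $\hat u$, then $F(\hat u)\le-\lambda$. Moreover, $\|\hat u-v\|\le\|u-v\|$ for every $v\in\Omega$ with $F(v)\le-\lambda$.

(ii) If the test fails, then $\phi_\lambda(v)\ge-2L(\lambda)\|u-v\|^2/T^2$ for all $v\in\Omega$.

*Proof.* Since $\theta_0=1$, (3.1) gives $\psi(x_k)\le\Delta_k$ for $k\ge1$. On success it also gives $\psi(\hat u)\le h_k(a)\le0$.

Fix $v$ with $\psi(v)\le0$; for other $v$ there is nothing to prove. Put
$$
E_k=\|v-z_k\|^2+\frac{2(1-\theta_k)}{\theta_k^2}\big(\Delta_k-\psi(v)\big),\qquad\text{so that } E_0=\|v-u\|^2 .
$$
If step $k$ does not succeed, then $\Delta_{k+1}>0$, and (3.2) gives
$$
\|v-z_{k+1}\|^2+\frac2{\theta_k^2}\big(\Delta_{k+1}-\psi(v)\big)\le E_k. \tag{3.4}
$$
Since $(1-\theta_{k+1})/\theta_{k+1}^2\le1/\theta_k^2$, we obtain $E_{k+1}\le E_k$. On failure, (3.4) with $k=T-1$ yields $-\psi(v)\le2E_0/(T+1)^2$. This proves (ii).

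Suppose that step $k$ succeeds. The projection inequality, $\ell_k(v)\le0$ and $a\theta_k\le1$ give
$$
\begin{aligned}
\|v-z_k(a)\|^2&\le\|v-z_k\|^2-\|z_k(a)-z_k\|^2+2a\big(\ell_k(v)-\ell_k(z_k(a))\big)\\
&\le\|v-z_k\|^2-2aQ_k(z_k(a)).
\end{aligned}
$$
Because $ah_k(a)=0$, the last expression equals $\|v-z_k\|^2+2a(1-\theta_k)\Delta_k/\theta_k$, which is at most $E_k$. Thus $z_0,\dots,z_k$ and $z_k(a)$ all lie within distance $\sqrt{E_0}$ of $v$. So does their convex combination $\hat u$. ∎

**Theorem 3.4.** Let Assumption 1 hold, let $x^*\in X^*$, and let $\Gamma$ be given by (1.2). Suppose that $F^*<0$ or $f(x^0)\le0$.

(i) For every $\sigma>0$, the sequence $\{x^j\}$ of APGA converges to a globally optimal solution.

(ii) After $N\ge1$ oracle calls, its latest iterate satisfies
$$
\operatorname{err}\le\frac{16B^2(\sigma+2\Gamma)}{N^2},\qquad B:=6+2\log_2\Big(1+\frac{2\Gamma}\sigma\Big).
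$$

(iii) Given $\varepsilon>0$, run APGA from $x^0$ with $\sigma=4^m\varepsilon/3$ for $20\cdot2^m$ calls, successively for $m=0,1,\dots$. A point with $\operatorname{err}\le\varepsilon$ is produced within
$$
40+140\sqrt{\frac{(L_f+|F^*|L_g)\,\|x^0-x^*\|^2}{g(x^*)\,\varepsilon}}
$$
oracle calls in total.

*Proof.* Put $\delta_j=\lambda^*-\lambda_j$. By Lemma 3.3(i), either $\lambda_j=0$ or $F(x^j)\le-\lambda_j$. Hence $0\le\operatorname{err}(x^j)\le\delta_j$. Successful levels do not exceed $\lambda^*$, so the same lemma gives
$$
\|x^{j+1}-v\|\le\|x^j-v\|\qquad\text{for all }v\in X^*. \tag{3.5}
$$
At stage $j$, the test at $\lambda=\lambda_{j+1}+s_j$ failed. If $\lambda<\lambda^*$, then Lemma 3.3(ii) and (3.5) give
$$
(\lambda^*-\lambda)\,g(x^*)=-\phi_\lambda(x^*)\le2L^*\|x^0-x^*\|^2\,4^{-j}.
$$
If $\lambda\ge\lambda^*$, then $\delta_{j+1}\le s_j$. In either case,
$$
\delta_{j+1}\le(\sigma+2\Gamma)4^{-j}. \tag{3.6}
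$$

We first prove (i). If $F^*<0$, then eventually $\lambda_j>0$, and $F(x^j)\to F^*$. By (3.5) the sequence has a cluster point. This point lies in $X^*$, and (3.5) makes it the limit. If $F^*=0$ and $f(x^0)\le0$, then $x^0\in X^*$ and every test fails.

We next count the calls. All tests of stage $0$ share the single call at $x^0$. At a stage $j\ge1$, a successful $i$ satisfies $is_j\le\delta_j$, so $i\le4(1+2\Gamma/\sigma)$ by (3.6). If the first failure occurs at $2^l$ with $l\ge1$, the stage makes $(l+1)+(l-1)=2l\le B$ tests. If $l=0$, it makes one. Stages $0,\dots,j$ therefore use at most $B2^{j+1}$ calls. If $j$ is the last stage completed within $N$ calls, then $N<B2^{j+2}$, and (3.6) gives (ii).

Finally, let $m$ be the first index with $\sigma=4^m\varepsilon/3\ge\Gamma$. For this run $B<10$, so stage $m$ is completed, and (3.6) bounds the error by $3\sigma4^{-m}=\varepsilon$. We have $2^m\le\max\{1,2\sqrt{3\Gamma/\varepsilon}\}$, and the runs up to $m$ use fewer than $40\cdot2^m$ calls. This proves (iii). ∎

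### 3.4 A uniform rate without a scale parameter

Theorem 3.4(iii) takes $\varepsilon$ as input, and the bound in (ii) deteriorates when $\sigma$ is far from $\Gamma$. We now remove both parameters. Instead of testing levels separately, we combine an upper bound obtained at one level with a lower bound obtained at another.

Assume $L_f,L_g>0$; a zero constant may be replaced by any positive number. Put $\hat f=f/L_f$, $\hat g=g/L_g$ and
$$
\psi_t=\max\{\hat f,\ (1-t)\hat f+t\hat g\}=\hat f+t\max\{\hat g-\hat f,0\},\qquad t\in[0,1].
$$
Then $\psi_t$ is nondecreasing in $t$, and $\psi_1>0$. We say that $t$ is *attained by* $x$ if $t=0$ or $\psi_t(x)\le0$.

Replacing $\hat f$ and $\hat g$ by their linearizations at $y$ gives a convex function $\ell_t$ that satisfies the hypothesis of Lemma 3.1 for $\psi_t$. Thus, for fixed $x,z,\theta$, one oracle call determines $m(t)$ and $z^+(t)$ for all $t$. The function $m(t)$ is continuous, because $\ell_t(v)$ is jointly continuous and the minimizers $z^+(t)$ stay in a bounded set.

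Fix $\eta>0$. A *certificate for* $(p,q)\in[0,\infty)^2$ is a tuple $(t,x,z,A)\in[0,1]\times\Omega\times\Omega\times[0,\infty)$ such that
$$
t=0\quad\text{or}\quad q\big(\psi_t(x)+\eta\big)\le2, \tag{U}
$$
$$
\|v-z\|^2+p\le\|v-x^0\|^2+A\big(\psi_t(v)+\eta\big)\quad\text{for all }v\in\Omega. \tag{L}
$$
A certificate remains valid when $p$ or $q$ is decreased. Condition (U) persists when $t$ decreases, and (L) persists when $t$ increases. Points on the axes require no oracle call: $(0,x^0,x^0,0)$ certifies every $(0,q)$, and $(1,x^0,x^0,p/\eta)$ certifies $(p,0)$.

**Lemma 3.5.** Let $a,b>0$ with $ab\le1$. Each of the following operations needs at most one oracle call.

(i) *Push:* from a certificate for $(p,q)$, obtain one for $(p+a,q)$ or one for $(p,q+b)$. We do not control which.

(ii) *Merge:* from certificates for $(p,q+b)$ and $(p+a,q)$, obtain one for $(p+a,q+b)$.

*Proof.* Put $\theta=2b/(q+2b)$ and $\tau=1/(q+b)$. Suppose that $q(\psi_t(x)+\eta)\le2$ and that (L) holds. Apply Lemma 3.1 to $x,z,\theta$. There are two possible updates.

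If $m(t)+\eta\le\tau$, then by (3.1) the point $x^+=(1-\theta)x+\theta z^+(t)$ satisfies
$$
\psi_t(x^+)+\eta\le\frac2{q+2b}+\frac{2b}{(q+2b)(q+b)}=\frac2{q+b}.
$$
This *upper update* gives (U) for $q+b$.

If $m(t)+\eta\ge\tau$, then (3.2) gives
$$
\|v-z^+(t)\|^2+\frac{2\tau}\theta\le\|v-z\|^2+\frac2\theta\big(\psi_t(v)+\eta\big).
$$
Since $2\tau/\theta\ge1/b\ge a$, the *lower update* $(z^+(t),A+2/\theta)$ gives (L) for $p+a$.

This proves (i) when $t>0$. When $t=0$, the given tuple already certifies $(p,q+b)$.

For (ii), let $(t_1,x_1,z_1,A_1)$ certify $(p,q+b)$, and let $(t_2,x_2,z_2,A_2)$ certify $(p+a,q)$. If $t_1\ge t_2$, take $(t_1,x_1,z_2,A_2)$. Otherwise $t_2>0$, and the computation above applies to $(t,x_2,z_1,A_1)$ for every $t\in[t_1,t_2]$, with a common oracle call.

- If $m(t_1)+\eta\ge\tau$, make the lower update at $t_1$ and keep $x_1$.
- If $m(t_2)+\eta\le\tau$, make the upper update at $t_2$ and keep $(z_2,A_2)$.
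- If neither holds, continuity gives $t\in(t_1,t_2)$ with $m(t)+\eta=\tau$. Make both updates at this $t$. ∎

Merges alone reach $(\bar p,\bar q)$ in about $\bar p\bar q$ calls, which corresponds to an unaccelerated rate. The next lemma almost takes the square root of this number.

**Lemma 3.6.** Let $\bar p,\bar q>0$ and $\nu=2+\sqrt{\bar p\bar q}$. A certificate for $(\bar p,\bar q)$ can be found with $O(\nu\sqrt{\log\nu})$ oracle calls, where the implied constant is absolute.

*Proof.* Measure the two coordinates in units of $\bar p/\nu$ and $\bar q/\nu$. The product of the units is at most $1$, so Lemma 3.5 still applies whenever $ab\le1$. The target is now $(\nu,\nu)$.

Fix an integer $\gamma\ge2$. All pushes will have $\{a,b\}=\{\gamma,1/\gamma\}$. Call a push *long* if the increment obtained is $\gamma$, and *short* otherwise.

**Claim.** Let $j\ge0$, $w=2^j$ and $W=8w$, and take coordinates relative to any base point in $[0,\infty)^2$. From certificates for $(W,0)$ and $(0,W)$, one can obtain certificates for $(W,q)$ and $(p,W)$, for some $p,q\ge0$ with $p+q\ge w$. This takes at most

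- $8w$ merges,
- $16jw/\gamma+4(w-1)$ long pushes, and
- $16\gamma\min\{p+q,4w\}$ short pushes.

For $j=0$, eight merges with $a=b=1$ successively certify $(1,1),\dots,(8,1)$. Take $(p,q)=(0,1)$.

For $j\ge1$, start with $p=q=0$ and repeat the following round while $p+q<w$. At the start of a round we hold certificates for $(W,q)$ and $(p,W)$. Since $p+4w$ and $q+4w$ are at most $W$, the claim for $j-1$ applies at the base point $(p,q)$. It yields certificates for
$$
(p+4w,\ q')\quad\text{and}\quad(p',\ q+4w),
$$
where $p'\ge p$, $q'\ge q$ and $p'+q'\ge p+q+w/2$. Push the first with $(a,b)=(\gamma,1/\gamma)$ until one of its coordinates is at least $W$. Do the same to the second with $(a,b)=(1/\gamma,\gamma)$.

Call the round *regular* if the first certificate reaches $W$ in its first coordinate and the second reaches $W$ in its second coordinate. Their remaining coordinates then become the new $q$ and $p$, respectively.

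If the round is not regular, we hold a certificate for $(4w,W)$ or for $(W,4w)$. We combine it with one of the two initial certificates and stop, with $(p,q)=(4w,0)$ or $(0,4w)$.

A regular round increases $p+q$ by at least $w/2$, so there are at most two rounds. This gives the bound on merges. Each of the at most four sequences of pushes contains at most $4w/\gamma+1$ long pushes. The total number of long pushes is therefore at most
$$
2\Big(\frac{8(j-1)w}{\gamma}+2w-4\Big)+\frac{16w}\gamma+4=\frac{16jw}\gamma+4(w-1).
$$

It remains to count the short pushes. In a regular round, each short push made outside the recursive call adds $1/\gamma$ to $p+q$. By induction, such a round makes at most $16\gamma$ short pushes per unit increase of $p+q$. This gives the bound $16\gamma(p+q)$ when all rounds are regular.

In every case, at most $16\gamma w$ short pushes precede the last round. The last recursive call makes at most $32\gamma w$, and each of the last two sequences makes at most $\gamma W=8\gamma w$. The total is at most $64\gamma w=16\gamma\cdot4w$. Since $p+q=4w$ after a round that is not regular, the claim follows.

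Apply the claim at the origin, with $2\nu\le2^j<4\nu$ and $\gamma=\lceil\sqrt j\,\rceil$. Then $W\ge\nu$ and $\max\{p,q\}\ge\nu$, so one of the resulting certificates certifies $(\nu,\nu)$. The cost is at most $12w+16jw/\gamma+64\gamma w=O(\nu\sqrt{\log\nu})$. ∎

**Theorem 3.7.** There are an absolute constant $C$ and a deterministic method, whose only inputs besides $\Omega$ and the oracle are $x^0$ and $L_f,L_g>0$, with the following property. Under Assumption 1, for every $N\ge1$, its output $\hat x_N$ after $N$ calls satisfies
$$
\min\{F(\hat x_N),0\}-F(v)\le C\,\frac{(L_f+|F(v)|L_g)\,\|x^0-v\|^2}{g(v)}\cdot\frac{\log(N+1)}{N^2}
$$
simultaneously for all $v\in\Omega$ with $f(v)\le0$. In particular, if $F^*\le0$ is attained, then $\operatorname{err}(\hat x_N)\le C\,\Gamma\log(N+1)/N^2$.

*Proof.* The method maintains an attained level $t$ and numbers $r\ge0$, $\mu>0$ such that
$$
\psi_t(v)\ge\mu\big(r^2-2r\|v-x^0\|\big)\qquad\text{for all }v\in\Omega. \tag{3.7}
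$$
Its output is a point attaining $t$, taken to be $x^0$ if $t=0$.

To start, apply Lemma 3.1 with $x=z=x^0$ and $\theta=1$. By (3.1), $m(t)\ge\psi_t(z^+(t))$, so $m(1)>0$. Take $t=0$ if $m(0)\ge0$, and otherwise take a zero of $m$. This level is attained. By (3.2) and the triangle inequality, (3.7) holds with $\mu=1/2$ and $r=\|z^+(t)-x^0\|$.

We now describe a phase that replaces $\mu$ by $\mu/4$. If $r=0$, then (3.7) holds for every $\mu>0$ and the method stops. Otherwise put $\eta=\mu r^2/16$, and use Lemma 3.6 to find a certificate $(t',x',z,A)$ for
$$
(\bar p,\bar q)=(64r^2,\ 2/\eta),\qquad\text{so that }\bar p\bar q=2048/\mu .
$$
By (U), $t'$ is attained by $x'$. Taking $v=x^0$ in (L) shows that $A>0$. With $\zeta=\|z-x^0\|$, (L) gives $\psi_{t'}(v)\ge h(\|v-x^0\|)$, where
$$
h(d):=-\eta+\frac{64r^2+\zeta^2-2\zeta d}{A}.
$$
Since $\zeta^2-2\zeta d\ge-d^2$, we have $h(d)\ge-\eta$ for $0\le d\le8r$.

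Consider the convex function $H(d)=\max\{\mu(r^2-2rd),\,h(d)\}$ on $[0,\infty)$. It satisfies $H(d)\ge-\mu d^2/4$. Indeed, the first entry gives this for $d\le r/2$ and for $d\ge8r$, and the second gives it in between. Let $r'$ minimize $H(d)+\mu d^2/4$. By strong convexity,
$$
H(d)+\tfrac\mu4d^2\ge\tfrac\mu4(d-r')^2,\qquad\text{that is,}\qquad H(d)\ge\tfrac\mu4\big(r'^2-2r'd\big).
$$
Hence (3.7) holds for the attained level $\max\{t,t'\}$, with $r'$ and $\mu/4$.

After $i$ phases, $\mu=4^{-i}/2$, and at most $C_12^i\sqrt{i+1}$ calls have been made, with $C_1$ absolute. If exactly $i$ phases are completed within $N$ calls, then $N<C_12^{i+1}\sqrt{i+2}$. Either $2^i>N$ or $i\le\log_2N$. In both cases $\mu\le C\log(N+1)/N^2$.

Finally, an attained level satisfies $t<1$. For $\lambda=tL_f/((1-t)L_g)$ we have
$$
\phi_\lambda/L(\lambda)=(1-t)\hat f+t\hat g\le\psi_t ,
$$
so $\min\{F(\hat x_N),0\}\le-\lambda$. If $F(v)\ge-\lambda$, there is nothing more to prove. Otherwise $\hat f(v)<0<\hat g(v)$, and thus $\psi_t(v)=\phi_\lambda(v)/L(\lambda)$. By (3.7), $\psi_t(v)\ge-\mu\|v-x^0\|^2$. Therefore
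$$
\big(-\lambda-F(v)\big)g(v)\le\mu L(\lambda)\|v-x^0\|^2\le\mu L(|F(v)|)\|v-x^0\|^2 .
$$
Dividing by $g(v)$ completes the proof. ∎

## 4 Examples

We first apply the results to the Sharpe ratio. We then show that the order of the complexity bound is optimal and that the condition $F^*\le0$ cannot be removed.

### 4.1 Sharpe ratio maximization model

Let $\Omega$ be the unit simplex, $f(x)=-p^\top x$ and $g(x)=\sqrt{x^\top Vx}$, where $V\succeq\hat\epsilon I$ and $\hat\epsilon>0$. As shown in [13], Assumption 1 holds with $L_f=0$ and $L_g=2\|V\|_2\sqrt{n/\hat\epsilon}$.

Suppose that some $p_i>0$, so that the maximal Sharpe ratio $S^*=-F^*$ is positive. Algorithms 1 and 3 then converge to an optimal portfolio from every initial portfolio, whereas [13] requires $p^\top x^0\ge0$. The simplex has diameter at most $\sqrt2$. For $\varepsilon<S^*$, Theorem 3.4(iii) therefore gives a portfolio with Sharpe ratio at least $S^*-\varepsilon$ within
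$$
40+140\sqrt{\frac{2S^*L_g}{g(x^*)\,\varepsilon}}
$$
calls. If instead $p\le0$, then $f-F^*g$ is concave with minimum value $0$, so a vertex is optimal.

### 4.2 An example attaining the complexity bound

We use the classical lower bound for smooth convex minimization [9, 15]. There is an absolute constant $c_0>0$ such that the following holds for all $N\ge1$, $R>0$ and sufficiently large $n$. For every deterministic method making $N$ first-order calls, some convex $h:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient has a minimizer within distance $R$ of $x^0$ and satisfies $h-\min h\ge c_0R^2/N^2$ at the output. The hard functions are rotations of one function, so we may normalize $\min h=0$.

**Proposition 4.1.** Fix $L_f,L_g\ge0$, not both zero, and $\lambda^*,g^*,R>0$. In sufficiently large dimension, for every deterministic method making $N$ calls, there is an instance satisfying Assumption 1 with $F^*=-\lambda^*$, $g(x^*)=g^*$ and $\|x^0-x^*\|\le R$, on which the output satisfies
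$$
\operatorname{err}\ge\frac12\min\Big\{\frac{c_0L^*R^2}{g^*N^2},\ \lambda^*\Big\}.
$$

*Proof.* Take $\Omega=\mathbb R^n$, $f=L_fh-\lambda^*g^*$ and $g=L_gh+g^*$. One call for $(f,g)$ is simulated by one call for $h$, and
$$
F+\lambda^*=\frac{L^*h}{L_gh+g^*}.
$$
Thus $F$ and $h$ have the same minimizers, and the stated values of $F^*$ and $g(x^*)$ follow. Where $L_gh\le g^*$, the right side is at least $L^*h/(2g^*)$. Elsewhere it is at least $L^*/(2L_g)\ge\lambda^*/2$. Now apply the lower bound for $h$. ∎

For $\varepsilon<\lambda^*/2$, Theorem 3.4(iii) is therefore optimal among deterministic methods, up to an absolute constant, jointly in all its parameters.

### 4.3 An example with a positive optimal value

An arbitrarily small positive optimal value can make the problem intractable, even under all the structural hypotheses of [13].

**Proposition 4.2.** Let $\Omega$ be the unit ball in $\mathbb R^n$, and let $\delta>0$. For every deterministic method making $N<e^{n/8}-1$ calls, there is a semi-algebraic instance satisfying Assumption 1, with $L_f=0$, $L_g=8$ and $F^*=\delta$, on which the output has $F=2\delta$.

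*Proof.* For a unit vector $u$, let $f=2\delta$ and $g_u(x)=1+\max\{0,2u^\top x-1\}^2$. The optimal value is $\delta$, attained at $u$. Run the method with $g=1$, and collect its queries and its output. For each of these at most $N+1$ points $x$, the set $\{u:u^\top x>1/2\}$ has normalized spherical measure at most $e^{-n/8}$ [3]. Some $u$ lies in none of these sets. For $g_u$ the method receives the same answers and returns a point with $g_u=1$. ∎

## 5 Conclusion

For smooth convex $f$ and $g$ with a nonpositive attained optimal ratio, convergence to a global solution requires no semi-algebraicity, level-boundedness or special initial point. The deterministic oracle complexity of reaching a prescribed accuracy $\varepsilon<|F^*|/2$ is $\Theta(1+\sqrt{\Gamma/\varepsilon})$ in high dimension. Without a tolerance or scale parameter, the error $O(\Gamma\log N/N^2)$ is attainable uniformly over the class.

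We have not determined whether this logarithm is necessary. Our bounds count oracle calls only, and we have not tested the algorithms numerically. For $F^*>0$, we do not improve the critical point guarantees of [13, 19].
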